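# A Downward SPIRAL: A Short Convergence Proof for Sparse Poisson Intensity Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Images formed from photon counts are often reconstructed by minimizing a penalized negative Poisson log-likelihood over nonnegative intensities. The SPIRAL algorithm of Harmany, Marcia, and Willett does this with proximal gradient steps that may increase the objective, and these increases are the main obstacle in its analysis. This paper gives a short, self-contained proof of their convergence theorem. We show that a weighted sum of maxima of recent objective values decreases at every iteration. Adding the squared distance to a minimizer yields one inequality, from which convergence of the whole sequence of iterates, the sublinear rate, and the $R$-linear rate under strong convexity each follow in a few lines.

## I. Introduction

In emission tomography, astronomy, and other photon-limited settings, the data are counts $y\sim\mathrm{Poisson}(Af^\star)$, where $f^\star\in\mathbb R^n_+$ is an unknown intensity and $A\in\mathbb R_+^{m\times n}$ describes the instrument. Harmany, Marcia, and Willett [1] introduced SPIRAL to estimate $f^\star$ under sparsity penalties. Their main theorem [1, Theorem 1] states that, for convex penalties, all accumulation points are critical and the method converges to a minimizer. It also states that the objective error is $O(1/k)$, and decays $R$-linearly when the data term is strongly convex. Our aim is to prove all of this as simply as possible.

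### A. Problem formulation

For a small $\beta>0$, the data term in [1] is

$$F(f)=\sum_{i=1}^m\Big[(Af)_i-y_i\log\big((Af)_i+\beta\big)\Big].\tag{1}$$

The reconstruction solves

$$\underset{f\in\mathbb R^n}{\text{minimize}}\quad\Phi(f)=F(f)+\rho(f),\tag{2}$$

where $\rho(f)$ is a finite penalty $\tau\,\mathrm{pen}(f)$ for $f\ge0$, and $\rho(f)=\infty$ otherwise. Typical penalties are the $\ell_1$ norm in an orthonormal basis and the total variation seminorm. Neither the theorem nor our proof depends on the particular form (1).

### B. Related work

SPIRAL compares each trial point with the largest of the last $M+1$ objective values, a rule due to Grippo, Lampariello, and Lucidi [2]. The classical analysis locates the iterates at which this maximum is attained and works backward from them by induction to show that the steps vanish. Wright, Nowak, and Figueiredo [3] use it for SpaRSA, and Kanzow and Mehlitz [4] weaken its hypotheses. Hager, Phan, and Zhang [5] take the convergence result of [3] as input and derive the sublinear rate from a nonlinear recursion over blocks of iterations. They obtain the linear rate by a further argument with two cases.

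The proof in [1] adapts [3] to the constrained problem and refers to [5] for the rates. It shows that accumulation points are minimizers. When the minimizer is not unique, convergence of the whole sequence needs an additional argument. The most complete treatment we know is that of Azmi and Bernreuther [6], who obtain weak convergence of the iterates in Hilbert space along with both rates. They bound the growth of successive gradient mappings, use this bound to pass from a subsequence of window maximizers to all iterates, and apply the theory of quasi-Fejér sequences.

The closest work to our treatment of the acceptance rule is that of Jia and Wang [7, Proposition 5.1]. They combine the rule with a bound on how far one step can raise the objective (see also [8, Lemma 3.9]), and so control each squared step by the fall of the window maximum over the next $M+1$ iterations. Inequality (11) below is this combination, with the same constant. Their setting is nonconvex, and their convergence of iterates rests on the Kurdyka–Łojasiewicz property.

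Merit functions that decrease at every iteration are known for other nonmonotone methods. The averaged rule of Zhang and Hager [9] has one by construction, which De Marchi [10] exploits for proximal gradient steps. Ding, Tran, and Vicente [11] build one for direct search with the maximum rule by subtracting multiples of the squared stepsize from the stored values. Finally, we use two standard ideas from the monotone theory, both proved below: the proximal gradient inequality (9), as in Beck and Teboulle [12, Lemma 2.3], and the Fejér argument of measuring distance to an accumulation point [13, Ch. 5].

### C. Contributions of the proposed proof

We introduce the merit function

$$U_k=\sum_{i=0}^M K^i\max_{[k-i]_+\le j\le k}\Phi(f^j),$$

where $[t]_+=\max\{t,0\}$ and $K\ge1$ is an explicit constant. Summing a geometric series shows that $U_k$ falls at each iteration by at least the amount that the acceptance rule demands. SPIRAL can therefore be analyzed as a descent method, and the entire theorem follows from the single inequality (12). To our knowledge, this merit function and this inequality are new.

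The proof needs no subsequence of window maximizers, induction across a window, growth bound for successive steps, or block recursion. It uses no lemma from the papers above. It also sharpens the $O(1/k)$ rate to $o(1/k)$.

## II. Algorithm

Throughout, $\|\cdot\|$ is the Euclidean norm. Given $f^k\ge0$ and $\alpha>0$, SPIRAL computes the trial point

$$u=\arg\min_{f\in\mathbb R^n}\ \nabla F(f^k)^T(f-f^k)+\tfrac{\alpha}{2}\|f-f^k\|^2+\rho(f),\tag{3}$$

and accepts it if

$$\Phi(u)\le E_k-\tfrac{\sigma\alpha}{2}\|u-f^k\|^2,\qquad\text{where }E_k=\max_{[k-M]_+\le j\le k}\Phi(f^j).\tag{4}$$

> **Algorithm 1 (SPIRAL [1]).** Fix $\eta>1$, $\sigma\in(0,1)$, an integer $M\ge0$, bounds $0<\alpha_{\min}\le\alpha_{\max}$, and $f^0\ge0$. For $k=0,1,2,\dots$:
>
> 1. Pick $\alpha\in[\alpha_{\min},\alpha_{\max}]$ and compute $u$ from (3).
> 2. While (4) fails, replace $\alpha$ by $\eta\alpha$ and recompute $u$.
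> 3. Set $\alpha_k=\alpha$ and $f^{k+1}=u$.

In [1], Step 1 uses a safeguarded Barzilai–Borwein formula. Our analysis allows any choice in the interval. As in the theorem of [1], the subproblems are solved exactly and the iteration runs indefinitely.

## III. Algorithmic Details

### A. Convergence proof

The hypotheses are those of [1]:

- **(A1)** $F$ is proper convex, and is differentiable on $\mathbb R^n_+$ with an $L$-Lipschitz gradient there.
- **(A2)** $\rho$ is proper convex, and is continuous on its domain $\mathbb R^n_+$.
- **(A3)** $\Phi(f)\to\infty$ as $\|f\|\to\infty$.

Under these hypotheses $\Phi$ attains its minimum $\Phi^*$, and the strongly convex subproblem (3) has exactly one solution. A point $f$ is *critical* if $0\in\nabla F(f)+\partial\rho(f)$.

We need two elementary facts. First, convexity and the Lipschitz condition give

$$\tfrac{\mu}{2}\|z-f\|^2\le F(z)-F(f)-\nabla F(f)^T(z-f)\le\tfrac L2\|z-f\|^2\tag{5}$$

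for all $f,z\ge0$. Here $\mu=0$ in general, and we may take $\mu>0$ if $F$ is strongly convex. Second, if $G$ is differentiable on $\mathbb R^n_+$ and $u$ minimizes $G+\rho$, then $-\nabla G(u)\in\partial\rho(u)$, that is,

$$\rho(u)\le\rho(z)+\nabla G(u)^T(z-u)\qquad\text{for all }z\ge0.\tag{6}$$

Indeed, minimality and convexity give $G(u)+\rho(u)\le G(u+t(z-u))+(1-t)\rho(u)+t\rho(z)$ for $0<t\le1$. Rearrange, divide by $t$, and let $t\to0$.

We use the constants

$$\overline\alpha=\max\{\alpha_{\max},\eta L\},\qquad K=1+\frac{L}{\sigma\alpha_{\min}},\tag{7}$$

and we write

$$E_{k,i}=\max_{[k-i]_+\le j\le k}\Phi(f^j),\qquad U_k=\sum_{i=0}^MK^iE_{k,i}.$$

Thus $\Phi(f^k)=E_{k,0}\le E_{k,1}\le\dots\le E_{k,M}=E_k$.

The first lemma describes one accepted step.

**Lemma 1.** *Each line search terminates, with $\alpha_{\min}\le\alpha_k\le\overline\alpha$. For every $z\ge0$,*

$$K\Phi(f^{k+1})+\tfrac{\alpha_k}{2}\|f^{k+1}-z\|^2\le\Phi(z)+(K-1)E_k+\tfrac{\alpha_k}{2}\|f^k-z\|^2.\tag{8}$$

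*Proof.* Let $u$ solve (3) for a trial value $\alpha$, and put $\delta=u-f^k$. The two bounds in (5), and (6) applied to (3), give

$$\begin{aligned}
F(u)&\le F(z)+\nabla F(f^k)^T(u-z)+\tfrac L2\|\delta\|^2,\\
\rho(u)&\le\rho(z)+\big(\nabla F(f^k)+\alpha\delta\big)^T(z-u).
\end{aligned}$$

Add these and use $2\delta^T(z-u)=\|f^k-z\|^2-\|u-z\|^2-\|\delta\|^2$ to obtain

$$\Phi(u)+\tfrac\alpha2\|u-z\|^2\le\Phi(z)+\tfrac\alpha2\|f^k-z\|^2+\tfrac{L-\alpha}{2}\|\delta\|^2.\tag{9}$$

Taking $z=f^k$ shows that every $\alpha\ge L$ passes the test (4), which proves the first assertion. For the accepted step, (4) bounds the last term of (9):

$$\tfrac{L-\alpha_k}{2}\|\delta\|^2\le\tfrac L2\|\delta\|^2\le(K-1)\big(E_k-\Phi(f^{k+1})\big).$$

Substituting this into (9) gives (8). ∎

The second lemma shows that SPIRAL is a descent method for $U_k$.

**Lemma 2.** *For every $k\ge0$,*

$$U_k-U_{k+1}\ge E_k-\Phi(f^{k+1})\ge0.\tag{10}$$

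*Proof.* The second inequality follows from (4). For the first, take $z=f^k$ in (8) to get

$$K\Phi(f^{k+1})\le\Phi(f^k)+(K-1)E_k.\tag{11}$$

For $0\le i<M$ we have $\Phi(f^k)\le E_{k,i}\le E_k$, and hence

$$KE_{k+1,i+1}=\max\big\{K\Phi(f^{k+1}),\,KE_{k,i}\big\}\le E_{k,i}+(K-1)E_k.$$

Multiply by $K^i$ and sum over $0\le i<M$ (an empty sum if $M=0$). The result is

$$U_{k+1}-\Phi(f^{k+1})\le\big(U_k-K^ME_k\big)+\big(K^M-1\big)E_k=U_k-E_k.\qquad∎$$

These two lemmas yield the full convergence theorem.

**Theorem 1.** *Under (A1)–(A3), the iterates of Algorithm 1 have the following properties.*

1. *There is $c\ge0$ such that $\Phi(f^k)-\Phi^*\le c/(k+1)$ for all $k\ge0$. Moreover, $\Phi(f^k)-\Phi^*=o(1/k)$.*
2. *The whole sequence $\{f^k\}$ converges to a minimizer of $\Phi$. In particular, every accumulation point is critical.*
3. *If $F$ is strongly convex on $\mathbb R^n_+$, there are $C>0$ and $r\in(0,1)$ such that $\Phi(f^k)-\Phi^*\le Cr^k\big(\Phi(f^0)-\Phi^*\big)$ for all $k\ge0$.*

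*Proof.* Subtracting a constant from $F$ does not change the iterates, so assume $\Phi^*=0$. Put $\gamma=\alpha_{\min}/\overline\alpha$ and $B=K+K^2+\dots+K^{M+1}$. Then $0\le E_k\le KU_k\le BE_k$. For any minimizer $z$, define

$$V_k(z)=\tfrac{\alpha_{\min}}{2}\|f^k-z\|^2+KU_k.$$

Since $\Phi(z)=0$, Lemmas 1 and 2 give

$$E_k+\tfrac{\alpha_k}{2}\big(\|f^{k+1}-z\|^2-\|f^k-z\|^2\big)\le K\big(E_k-\Phi(f^{k+1})\big)\le K(U_k-U_{k+1}).$$

Multiply by $\alpha_{\min}/\alpha_k\in[\gamma,1]$. As $E_k$ and $U_k-U_{k+1}$ are nonnegative, we obtain

$$\boxed{\,V_{k+1}(z)\le V_k(z)-\gamma E_k.\,}\tag{12}$$

*1) Sublinear rate.* Summing (12) gives $\sum_{j\ge0}E_j\le c$, where $c=V_0(z)/\gamma$. The sequence $\{E_k\}$ is nonincreasing because $\Phi(f^{k+1})\le E_k$. Hence $\Phi(f^k)\le E_k\le c/(k+1)$, and $\tfrac k2E_k\le\sum_{j\ge k/2}E_j\to0$.

*2) Convergence of the iterates.* Since $V_k(z)\le V_0(z)$, the iterates are bounded, so a subsequence converges to some $\overline f\ge0$. Part 1 and continuity give $\Phi(\overline f)=0$. Thus $\overline f$ is a minimizer, and it is critical by (6) with $G=F$. Now apply (12) with $z=\overline f$. The sequence $V_k(\overline f)$ is nonincreasing, and it tends to zero along the subsequence because $KU_k\le BE_k\to0$. Therefore $V_k(\overline f)\to0$, and so $f^k\to\overline f$.

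*3) Linear rate.* Adding the lower bound in (5) at $f=\overline f$ to (6) at $u=\overline f$, $G=F$, gives $\tfrac\mu2\|f^k-\overline f\|^2\le\Phi(f^k)\le E_k$. Hence $V_k(\overline f)\le CE_k$ with $C=B+\alpha_{\min}/\mu>1$. By (12), $V_{k+1}(\overline f)\le rV_k(\overline f)$ with $r=1-\gamma/C\in(0,1)$. It follows that

$$\Phi(f^k)\le E_k\le V_k(\overline f)\le r^kV_0(\overline f)\le Cr^kE_0=Cr^k\Phi(f^0).\qquad∎$$

### B. Scope of the argument

Coercivity was used only to guarantee that a minimizer exists, since boundedness of the iterates comes from (12). Theorem 1 therefore holds with (A3) replaced by the existence of a minimizer.

Lemma 2 also holds for nonconvex penalties, provided that (3) is solved globally. Comparing $u$ with $f^k$ in (3) and using the upper bound in (5) gives $\Phi(u)\le\Phi(f^k)+\tfrac{L-\alpha}{2}\|u-f^k\|^2$. The line search then stops once $\alpha\ge L/(1-\sigma)$, and (4) again yields (11), which is all that the proof of Lemma 2 needs. If $\Phi$ is bounded below, summing (10) and using (4) gives $\sum_k\|f^{k+1}-f^k\|^2<\infty$ (compare [7, Proposition 5.1]).

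Our constants are explicit but conservative. The factor $B$ grows exponentially with $M$, and the longer block analysis of [5] has a better dependence on $M$ in both rates. The theorem of [1] asserts only that such constants exist, so it is recovered in full.

## IV. Conclusion

Although SPIRAL may increase the objective, it never increases a geometrically weighted sum of maxima over nested windows. This reduces its analysis to that of a monotone proximal gradient method. One inequality between consecutive iterations then gives convergence of the iterates to a minimizer, the sublinear rate, and the $R$-linear rate.
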